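# Steering Large Populations at Every Temperature Through Reward-Blind Reference Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an entropy-regularized mean-field game, a coordinator can influence the population through the reference policy. We ask how often a coordinator that does not know the rewards must miss a target flow, when it may revise the reference, within bounds, between the steps of the population's fixed-point iteration. The answer is governed by $q=\beta HK$, the product of the inverse temperature, the horizon and the Lipschitz constant of the rewards. For pairwise coupled rewards, we construct a coordinator whose error exceeds $\epsilon$ in at most $e^{O(q)}+O(q^5\log(1/\epsilon))$ rounds. This holds at every temperature, for any number of states and actions, and the exponential term is necessary. Rewards that are merely Lipschitz behave differently. For agents moving on a graph from a common node, the infimum of the errors that can be guaranteed outside a size-independent number of rounds is exactly the largest root of $\epsilon=\tanh(q\epsilon/2)$. It vanishes if and only if $q\le2$, and any smaller error takes exponentially many rounds in the number of states.

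## I. Introduction

Mean-field games [1], [2] describe a large population through one agent who responds to the distribution of the others. With finitely many states and actions, this response is often smoothed by a relative entropy penalty. Iterating the smoothed response converges to an equilibrium when the penalty is strong enough [3]–[5]. Recent convergence conditions can be found in [6], [7].

Guan, Zhou, Pakniyat and Tsiotras [5] proposed to treat the reference policy in the penalty as the instrument of a coordinator who cannot see the rewards. Their agents have decoupled dynamics and pairwise coupled rewards. Their coordinator announces one reference, and their convergence condition on the inverse temperature deteriorates with the number of states and the horizon. Some condition is unavoidable for a fixed reference. At low temperature, there are targets that no fixed reference makes attracting, even if the rewards are known (Section V).

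Suppose instead that the coordinator watches the population and revises the reference. Can it reach any target at any temperature, and must the number of unsuccessful rounds grow with the size of the game? The coordinator only learns about the rewards at flows that the population visits, and each wrong guess sends the population to a new flow.

Related questions have been studied with payments as the instrument. Tolls for unknown routing games are found from equilibrium observations in [8]. No-regret agents are steered in [9], and memoryless agents in a known game are steered in [10]. The closest work on mean-field games is by Widmer, Huang and He [11], who steer no-regret agents under unknown rewards and transitions. Their bounds on the cumulative error grow with the number of rounds and the numbers of states and actions. Their agent and observation models differ from ours, so neither set of results implies the other.

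The closest work in control concerns the capability of feedback. Xie and Guo [12] showed that an unknown scalar Lipschitz system can be kept bounded exactly when its slope is below $3/2+\sqrt2$. Liu [13] showed that the corresponding value in Euclidean space tends to $1$ with the dimension. Boundedness is automatic for population flows, so we study accuracy and time.

*Contributions:* We show that pairwise coupling allows reward-blind steering at every temperature, with a cumulative error bounded independently of the number of rounds and the size of the game (Theorem 1). For general Lipschitz rewards, we obtain such a guarantee for $q<\sqrt3$, and for $q<2$ on graphs (Theorem 2). We then find the exact accuracy threshold on graphs for every $q$ (Theorems 3 and 4). Thus the pairwise form of the rewards, which enters the convergence analysis of [5] only through Lipschitz and magnitude bounds, changes what the coordinator can achieve.

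## II. Problem Formulation

*a) Dynamics:* A game has finite state and action spaces $\mathcal S$ and $\mathcal A$, a kernel $\mathcal T(s'|s,a)$, an initial distribution $\mu_0$ and a horizon $H\ge1$. It is a *graph game* if $\mathcal T$ is deterministic and $\mu_0$ is a point mass.

A Markov policy $\pi=\{\pi_t\}_{t=0}^H$ induces a law $P^\pi$ on state-action paths. Its state-action marginals are $m^\pi_t$, and its state marginals form the flow $\mathcal B_{\rm prop}(\pi)$. Flows are compared by
$$\mathrm d_{\mathcal M}(\mu,\mu')=\tfrac12\max_t\|\mu_t-\mu_t'\|_1 .$$
A policy is *positive* if all its entries are. Positive policies have path laws with a common support, and ratios of measures are always taken on their common support.

*b) Rewards:* Let $\beta>0$ be the inverse temperature. Let $\mathcal R_t(s,a,\nu)$ be the reward at time $t$ when the population has state distribution $\nu$.

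**Assumption 1** (Lipschitz rewards). For all arguments, $|\mathcal R_t(s,a,\nu)-\mathcal R_t(s,a,\nu')|\le K\|\nu-\nu'\|_1$. Moreover, $\beta\sum_t\sup|\mathcal R_t|\le R$.

**Assumption 2** (Pairwise rewards [5]). Assumption 1 holds, and
$$\mathcal R_t(s,a,\nu)=\Theta_t\Big(\sum_{s'}L_t(s,a,s')\nu(s')\Big),$$
where $\Theta_t$ is $K_\Theta$-Lipschitz, $|L_t|\le L_{\max}$ and $K_\Theta L_{\max}\le K$.

We set $q=\beta HK$. Since $K$ and $R$ are only upper bounds, we take $R\ge q\ge1$ throughout. No monotonicity is assumed.

*c) Population response:* A *table* is an array $g=(g_t(s,a))$. We write
$$\|g\|=\sum_t\max_{s,a}|g_t(s,a)|,\qquad \langle g,m\rangle=\sum_{t,s,a}g_t(s,a)m_t(s,a).$$
For a positive policy $\rho$, the policy $\rho\star g$ is defined by $V_{H+1}=0$ and
$$Q_t=g_t+\mathcal TV_{t+1},\qquad V_t(s)=\log\sum_a\rho_t(a|s)e^{Q_t(s,a)},\qquad (\rho\star g)_t=\rho_te^{Q_t-V_t},$$
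where $\mathcal TV(s,a)=\sum_{s'}\mathcal T(s'|s,a)V(s')$. Let $F(\mu)_t(s,a)=\beta\mathcal R_t(s,a,\mu_t)$. Then $\rho\star F(\mu)$ is the entropy-regularized best response to $\mu$ under the reference $\rho$ [4], [5].

*d) Coordinator:* Fix a positive target policy $\bar\pi$, with path law $\bar P$, marginals $\bar m$ and flow $\bar\mu$. The population starts from an arbitrary policy $\pi^0$, with flow $\mu^0$. In round $k=0,1,\dots$, the coordinator announces a positive reference $\rho^k$, and the population performs one fixed-point step:
$$\pi^{k+1}=\rho^k\star F(\mu^k),\qquad \mu^{k+1}=\mathcal B_{\rm prop}(\pi^{k+1}).\tag{1}$$

**Definition 1.** A *coordinator* is a deterministic rule that selects $\rho^k$ from $\pi^0,\dots,\pi^k$. It may use the game, the target and the constants $q$ and $R$, but not the rewards. It has *authority* $B$ if it always satisfies $|\log(\rho^k/\bar\pi)|\le B$ entrywise.

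In particular, neither $\Theta_t$ nor $L_t$ is known. Bounded authority expresses the premise of [5] that the population is guided without being forced. It matters for our lower bounds. With nearly deterministic references, one could place the population twice at almost the same flow, and use the first visit to aim accurately from the second.

We count the misses over the whole infinite interaction:
$$\mathcal N(\epsilon)=\#\{k\ge1:\mathrm d_{\mathcal M}(\mu^k,\bar\mu)>\epsilon\}.$$
All upper bounds below hold for every target and every $\pi^0$.

## III. The Reference Policy as a Control Input

Write $g\equiv g'$ if $g_t-g_t'=\mathcal T\phi_{t+1}-\phi_t$ for some functions $\phi_t$ on $\mathcal S$ with $\phi_{H+1}=0$. This is potential-based shaping [14], the ambiguity left when a reward is inferred from a regularized policy [15]. Let $P_g$ and $m_g$ be the path law and marginals of $\bar\pi\star g$. Let
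$$J(p,p')=\sum(p-p')\log(p/p')$$
be the symmetrized relative entropy. It does not increase under marginalization, and Pinsker's inequality gives $\|p-p'\|_1^2\le J(p,p')$. The first lemma collects standard facts.

**Lemma 1.** Let $\pi,\rho$ be positive policies and $g,g'$ be tables.

1. $\pi=\rho\star g$ if and only if $\log(\pi/\rho)\equiv g$. In that case $|\log(\pi/\rho)|\le2\|g\|$.
2. $J(P_g,P_{g'})=\langle g-g',m_g-m_{g'}\rangle\le\|g-g'\|^2$.
3. In a graph game, $P_g(\omega)=\bar P(\omega)e^{g(\omega)}/Z_g$, where $g(\omega)$ is the sum of $g$ along the path $\omega$ and $|\log Z_g|\le\|g\|$.

*Proof.* See the appendix. ∎

After round $j$, the coordinator knows $Y^j=\log(\pi^{j+1}/\rho^j)\equiv F(\mu^j)$. In a later round $k$, it may choose $j$ as an *anchor*, choose a table $h^k$, and announce
$$\rho^k=\bar\pi\star(-Y^j-h^k).\tag{2}$$
By Lemma 1, the result is
$$\pi^{k+1}=\bar\pi\star(G^k-h^k),\qquad G^k=F(\mu^k)-F(\mu^j).\tag{3}$$
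Steering therefore amounts to predicting $G^k$. The next lemma lets us do so in weighted Euclidean norms, at no cost in the dimension.

**Lemma 2.** Let $p,\bar p$ be probability vectors with the same support, and let $\Lambda>1$. Write $p-\bar p=x+y$, where $y$ is the restriction of $p-\bar p$ to $\{p>\Lambda\bar p\}$. Then
$$\sum x^2/\bar p\le\Lambda J(p,\bar p),\qquad \|y\|_1\le J(p,\bar p)/\log\Lambda .$$

*Proof.* With $u=p/\bar p$, we have $J=\sum\bar p\,(u-1)\log u$. The quantity $(u-1)\log u$ is at least $(u-1)^2/\Lambda$ for $u\le\Lambda$, and at least $(u-1)\log\Lambda$ for $u>\Lambda$. ∎

## IV. Steering Guarantees

### A. Reduction to a Single Scale

An *error measure* is a reward-independent function $D$ of a positive policy such that
$$\|P^\pi-\bar P\|_1\le D(\pi),\qquad D(\bar\pi\star g)\le\|g\|.\tag{4}$$
Write $D_k=D(\pi^k)$ and fix $\theta\in(0,1)$. For $\delta>0$, let
$$\Omega_\delta=\{h:\ h_0=0,\ |h_t(s,a)|\le2q\min(1,\delta)/H\text{ for all }t,s,a\}.$$
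If $D_j,D_k\le\delta$, then $G^k\in\Omega_\delta$, because all flows start from $\mu_0$ and $\beta K=q/H$.

A *learner at scale $\delta$* is given one anchor $j$ with $D_j\le\delta$. It is then called in an arbitrary sequence of later rounds $k$ with $D_k\le\delta$. At each call it uses the available observations to choose $h^k\in\Omega_\delta$ for (2). The call *fails* if $D_{k+1}>\theta\delta$.

**Lemma 3.** Let $\delta_\ell=4q\theta^\ell$, let $r$ be the least integer with $\delta_r\le1$, and let $\bar n\in\mathbb N\cup\{\infty\}$. Suppose that for each integer $0\le\ell\le\bar n$ there is a learner at scale $\delta_\ell$ that fails at most $M_\ell$ times. Then one coordinator of authority $2R+4q$ ensures, for every integer $0\le n\le\bar n$,
$$\#\{k\ge2:D_k>\delta_n\}\le2n+(r+1)\sum_{\ell=0}^{\min(n+r,\bar n)}(M_\ell+1).$$

*Proof.* See the appendix. ∎

### B. Pairwise Rewards

Under Assumption 2, each entry of $G^k$ is an unknown Lipschitz function of an unknown linear form in $\mu^k_t$. Such functions are learnable online in the supervised setting [16]. Here their values are not observed, and their inputs need not be bounded in a Euclidean norm suited to the linear form. We use the population's displacement from the target as a gradient, and control the inputs by Lemma 2. The learner runs exponential weights [18] over experts obtained from the perceptron by the method of [17].

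**Lemma 4.** Let Assumption 2 hold, and take $D(\pi)=\sqrt{J(P^\pi,\bar P)}$ and $\theta=1/2$. At every scale $\delta$ there is a learner with $O(A\log A)$ failures, where $A=q^4e^{512q\min(1,\delta)}$ and the implied constant is absolute.

*Proof.* See the appendix. ∎

**Theorem 1.** There is an absolute constant $C$ with the following property. In every game, one coordinator of authority $2R+4q$ ensures
$$\mathcal N(\epsilon)\le e^{Cq}+Cq^5\log(1/\epsilon)$$
for all $\epsilon\in(0,1)$ and all rewards satisfying Assumption 2. In particular, $\mu^k\to\bar\mu$ and $\sum_{k\ge1}\mathrm d_{\mathcal M}(\mu^k,\bar\mu)\le e^{Cq}+Cq^5$.

*Proof.* The function $D$ in Lemma 4 satisfies (4) by Pinsker's inequality and Lemma 1. Apply Lemma 3 with $\bar n=\infty$ and $n=\lceil\log_2(4q/\epsilon)\rceil$. Every miss with $k\ge2$ has $D_k>\delta_n$, and $r=O(\log2q)$.

There are $O(\log 2q)$ scales with $\delta_\ell>1/q$, and each has $M_\ell=e^{O(q)}$. All other scales have $M_\ell=O(q^4\log2q)$. Since $\log^2(2q)=O(q)$, the bound on $\mathcal N$ follows. The sum of the errors equals $\int_0^1\mathcal N(\epsilon)\,d\epsilon$. ∎

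### C. Lipschitz Rewards

Under Assumption 1 alone, the coordinator can only interpolate between visited flows. These need not cluster within a size-independent number of rounds. However, a double count in the manner of Plotkin [19] limits how far apart they can stay. Set
$$\psi(\delta)=2\tanh(\delta/2)\ \text{ for graph games},\qquad \psi(\delta)=2\delta/\sqrt3\ \text{ otherwise}.$$

**Lemma 5.** For every $\eta\in(0,1)$ there is an integer $n_0$, depending only on $\eta$, such that among any $n_0$ tables of norm at most $\delta$, two satisfy
$$\|P_g-P_{g'}\|_1\le\psi(\delta)+\eta\delta .$$
In a graph game, $\|g\|\le\delta$ also implies $\|P_g-\bar P\|_1\le\psi(\delta)$.

*Proof.* See the appendix. ∎

If several path laws are pairwise within distance $d$, the entrywise midpoint of their reward tables predicts each table with error at most $qd/2$. This gain of one half is familiar from prediction with Lipschitz envelopes (see, e.g., [20]). We organize the past rounds into such families using the tree behind the Erdős–Szekeres bound for Ramsey numbers [21].

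The midpoint is not observable and can only be approximated. To allow for this, we use
$$D(\pi)=\min_g\big\{\|g\|+\eta^{-1}\|P^\pi-P_g\|_1\big\}.\tag{5}$$
The minimum exists by continuity and coercivity. Condition (4) holds because $\eta<1$ and $\|P_g-\bar P\|_1\le\|g\|$.

**Lemma 6.** Let Assumption 1 hold, let $D$ be given by (5), and let $\kappa>0$ and $\eta\in(0,1)$ satisfy
$$\tfrac q2(\kappa+3\eta)+\eta\le\theta<1.\tag{6}$$
At every scale $\delta$ with $\psi(\delta)\le\kappa\delta$, there is a learner whose number of failures is bounded in terms of $q$ and $\eta$ alone.

*Proof.* See the appendix. ∎

**Theorem 2.** Consider a graph game with $q<2$, or any game with $q<\sqrt3$. One coordinator of authority $2R+4q$ ensures $\mathcal N(\epsilon)\le C_q\log(2/\epsilon)$ for all $\epsilon\in(0,1)$ and all rewards satisfying Assumption 1. The constant $C_q$ depends only on $q$.

*Proof.* Take $\kappa=1$ for a graph game and $\kappa=2/\sqrt3$ otherwise. Then $\psi(\delta)\le\kappa\delta$ for all $\delta$. Since $q\kappa<2$, we can choose $\eta$ and $\theta$ satisfying (6). Apply Lemmas 6 and 3 with $\bar n=\infty$ and the least $n$ such that $\delta_n\le\epsilon$. ∎

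Let $\epsilon^*(q)$ be the largest solution of
$$\epsilon=\tanh(q\epsilon/2).$$
This is the Curie–Weiss magnetization at inverse temperature $q/2$. It is zero for $q\le2$ and positive for $q>2$. By strict concavity, $\tanh(qx/2)-x$ is positive for $0<x<\epsilon^*(q)$ and negative for $x>\epsilon^*(q)$.

**Theorem 3.** Let $\epsilon>\epsilon^*(q)$. In every graph game, some coordinator of authority $2R+4q$ ensures $\mathcal N(\epsilon)\le C_{q,\epsilon}$ for all rewards satisfying Assumption 1. The constant depends only on $q$ and $\epsilon$.

*Proof.* Choose $\delta_*\in(q\epsilon^*(q),4q)$ so close to $q\epsilon^*(q)$ that $x=\tanh(\delta_*/2)<\epsilon$. Since $x>\epsilon^*(q)$, we have $\tanh(qx/2)<x$, that is, $qx<\delta_*$. Hence $\kappa=2x/\delta_*$ satisfies $q\kappa<2$. By concavity, $\psi(\delta)\le\kappa\delta$ for all $\delta\ge\delta_*$.

Choose $\eta$ so small that $\frac q2(\kappa+3\eta)+\eta<1$ and $x+\eta\delta_*/2\le\epsilon$. Then choose $\bar n$ so large that $\theta=(\delta_*/(4q))^{1/\bar n}$ satisfies (6). Now $\delta_{\bar n}=\delta_*$, so Lemmas 6 and 3 bound the number of rounds with $D_k>\delta_*$ in terms of $q$ and $\epsilon$.

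If $D_k\le\delta_*$, then $P^{\pi^k}$ is within $\eta\delta_*$ of some $P_g$ with $\|g\|\le\delta_*$. The last statement of Lemma 5 gives $\mathrm d_{\mathcal M}(\mu^k,\bar\mu)\le x+\eta\delta_*/2\le\epsilon$. ∎

## V. Resource Allocation Example

A simple allocation problem shows that both the exponential term in Theorem 1 and the value $\epsilon^*(q)$ are necessary. The *star game* has a depot $0$, where all agents start, and absorbing sites $1,\dots,n$. At the depot, action $i$ leads to site $i$. The horizon is arbitrary and the target policy is uniform.

We identify a flow with its distribution over the sites. Site $i$ pays $f_i(\nu)/(\beta H)$ at each time $t\ge1$, and all other rewards vanish. Then (1) gives
$$\mu^{k+1}(i)\ \propto\ \rho_0^k(i|0)\,e^{f_i(\mu^k)}.\tag{7}$$

For instance, take $n=2$, $x=\nu(1)-\nu(2)$, and the pairwise rewards $f_1=-f_2=qx$. A fixed reference gives the classical recursion $x_{k+1}=\tanh(qx_k+u)$ with constant $u$. The target $x=0$ is a fixed point only if $u=0$, and it is then repelling for $q>1$. The coordinator of Theorem 1 nevertheless drives the population to it.

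For the lower bounds, we simulate the interaction from $\pi^0=\bar\pi$ and prescribe the vectors $f(\mu^k)$ as we go. Afterwards we exhibit one reward function that takes the prescribed values. Since the coordinator is deterministic, its actual run under that function coincides with the simulation.

**Lemma 7.** Fix $\alpha>0$ and $0<\gamma<p<1$, and put $\chi(u)=ue^{2\alpha}/(ue^{2\alpha}+1-u)$. Let $T$ be a positive integer with $4T\le\exp(2\gamma^2ne^{-B-2\alpha})$. For every coordinator of authority $B$, there are sets of sites $U_1,\dots,U_T$ such that prescribing
$$f(\mu^{k-1})=\alpha(2\cdot\mathbf 1_{U_k}-1),\qquad 1\le k\le T,$$
yields
$$\mu^k(U_k)\ge\chi(p-\gamma),\qquad \mu^j(U_k)\le p+\gamma\quad(0\le j<k).\tag{8}$$

*Proof.* Suppose $U_1,\dots,U_{k-1}$ have been chosen. This determines $\mu^0,\dots,\mu^{k-1}$ and $\rho^{k-1}_0(\cdot|0)$. By (7), these at most $2T$ probability vectors have entries at most $w=e^{B+2\alpha}/n$.

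Put each site in $U_k$ independently with probability $p$. Each such vector $\nu$ has $\sum_i\nu(i)^2\le w$. By Hoeffding's inequality, each of the events $\nu(U_k)>p+\gamma$ and $\nu(U_k)<p-\gamma$ has probability at most $e^{-2\gamma^2/w}\le1/(4T)$. Some choice of $U_k$ therefore has $\mu^j(U_k)\le p+\gamma$ for all $j<k$ and $\rho^{k-1}_0(U_k|0)\ge p-\gamma$. Now apply (7) and the monotonicity of $\chi$. ∎

**Theorem 4.** Consider the star game with $\pi^0=\bar\pi$ and any coordinator of authority $B$.

1. If $n$ is large enough in terms of $q$ and $B$, then $\mathcal N(1/2)\ge\lfloor e^q/128\rfloor$ for some reward satisfying Assumption 2 with linear $\Theta_t$.
2. If $0<\epsilon<\epsilon^*(q)$, then $\mathcal N(\epsilon)\ge\lfloor\frac14\exp(cne^{-B})\rfloor$ for some reward satisfying Assumption 1. Here $c>0$ depends only on $q$ and $\epsilon$.

In both cases these misses occur consecutively from round $1$.

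*Proof.* In each part, let $T$ be the claimed bound. We may assume $T\ge1$.

*Part 1.* Apply Lemma 7 with $\alpha=q/2$, $p=12e^{-q}$ and $\gamma=4e^{-q}$. Then $\chi(p-\gamma)\ge8/9$ and $T(p+\gamma)\le1/8$. Since $\mu^0=\bar\mu$, (8) shows that rounds $1,\dots,T$ are misses.

Let $U_0$ be the set of all sites, and let $W_k=U_k\setminus\bigcup_{l>k}U_l$. The sets $W_0,\dots,W_T$ partition the sites, and (8) gives $\mu^k(W_k)\ge8/9-1/8>3/4$. The stochastic matrix $M=(\mu^k(W_l))_{k,l=0}^T$ thus satisfies $\|I-M\|_{\infty\to\infty}\le1/2$, so $\|M^{-1}\|_{\infty\to\infty}\le2$.

The prescribed numbers $f_i(\mu^k)/q$ equal $\pm1/2$. Hence, for each $i$, there is a function $L(i,\cdot)$ with values in $[-1,1]$, constant on each $W_l$, such that
$$q\sum_{s'}L(i,s')\mu^k(s')=f_i(\mu^k),\qquad 0\le k<T.$$
Take $\Theta_t(x)=Kx$. Take $L_t(i,a,s')=L(i,s')$ for sites $i,s'$ and $t\ge1$, and set all other entries to zero. The magnitude bound holds because $q\le R$.

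*Part 2.* Choose $\alpha$ such that $x=\tanh(\alpha/2)$ lies in $(\epsilon,\epsilon^*(q))$. Then $\tanh(qx/2)>x$, so $\alpha<qx$. For $p=1/(1+e^\alpha)$ we have $\chi(p)-p=x$. We can therefore fix $\gamma\in(0,p)$ with
$$\chi(p-\gamma)-(p+\gamma)>\max(\epsilon,\alpha/q).$$
Set $c=2\gamma^2e^{-2\alpha}$ and apply Lemma 7. By (8),
$$\|\mu^k-\mu^j\|_1>2\max(\epsilon,\alpha/q),\qquad 0\le j<k\le T.$$
Taking $j=0$ shows that rounds $1,\dots,T$ are misses.

The prescribed values of $f_i$ differ by at most $2\alpha$, so $f_i$ is $q$-Lipschitz on $\{\mu^0,\dots,\mu^{T-1}\}$. Extend it by McShane's formula $\nu\mapsto\min_{k<T}\{f_i(\mu^k)+q\|\nu-\mu^k\|_1\}$ [22], and truncate to $[-\alpha,\alpha]$. Since $\alpha<q\le R$, Assumption 1 holds. ∎

Theorems 3 and 4 identify $\epsilon^*(q)$ as the exact accuracy threshold for size-independent steering of graph games with Lipschitz rewards and bounded authority. It rises steeply past $q=2$.

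| $q$ | $\le2$ | $2.1$ | $2.2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\epsilon^*(q)$ | $0$ | $0.37$ | $0.50$ | $0.86$ | $0.96$ |

At $q=3$, a Lipschitz reward can keep $85\%$ of the population misplaced for exponentially many rounds. For pairwise rewards with the same constant, the total error is bounded independently of the number of sites.

## VI. Conclusion

A reward-blind coordinator can steer a pairwise coupled population at every temperature, and its total error does not depend on the numbers of states and actions. For Lipschitz rewards on graphs, every positive accuracy is attainable with a size-independent number of misses exactly when $q\le2$. Beyond that value, the limiting accuracy is the Curie–Weiss magnetization.

For Lipschitz rewards with arbitrary dynamics, our results place the critical value of $q$ in $[\sqrt3,2]$ but do not determine it. The coordinators use known dynamics and exact observations of the policy, and we have not bounded their computation time. Efficient versions that work from finitely many sampled agents are left for future work.

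## Appendix

### Proof of Lemma 1

If $\pi=\rho\star g$, then $\log(\pi_t/\rho_t)=g_t+\mathcal TV_{t+1}-V_t$. Conversely, suppose this identity holds with some $\phi$ in place of $V$. Normalization of $\pi_t$ then forces $\phi_t=V_t$ by backward induction. Backward induction also gives $|Q_t|,|V_t|\le\sum_{u\ge t}\max|g_u|$. This proves part 1.

Along a path, $\log(P_g/P_{g'})$ is the sum of the entries of a table equivalent to $g-g'$. The expected path sum of $\mathcal T\phi_{t+1}-\phi_t$ equals $-\sum_s\mu_0(s)\phi_0(s)$ under every policy. This gives the identity in part 2. It implies $J\le\|g-g'\|\,\|P_g-P_{g'}\|_1\le\|g-g'\|\sqrt J$, which gives the inequality.

In a graph game, the terms $\mathcal TV_{t+1}-V_t$ telescope along every path. Hence part 3 holds with $\log Z_g=V_0(s_0)$. ∎

### Proof of Lemma 3

Set $\rho^0=\bar\pi$. Every later reference will have the form (2) with $\|h^k\|\le2q$. Since $Y^j\equiv F(\mu^j)$, Lemma 1 gives authority $2R+4q$. (On histories that no admissible reward produces, announce $\bar\pi$.) Since $\|G^k\|\le2q$ for any anchor, (3) and (4) give $D_k\le4q=\delta_0$ for $k\ge2$.

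The *level* of a round $k\ge2$ is $\sup\{\ell\le\bar n:D_k\le\delta_\ell\}$, which may be infinite. If the level $\ell$ is finite and has occurred before, call the learner at scale $\delta_\ell$. Its anchor is the first round of that level. In all other rounds $k\ge1$, take $h^k=0$ and an anchor $j<k$ minimizing $\mathrm d_{\mathcal M}(\mu^j,\mu^k)$, as in the nearest-neighbor laws of [12], [13].

Let $N_n=\#\{k\ge2:D_k>\delta_n\}$, so that $N_0=0$. For $n<\bar n$, classify the rounds $k\ge1$ with $D_{k+1}>\delta_{n+1}$.

- At most one has $k=1$, and at most $N_n$ have level below $n$.
- A round of level $\ell\in[n,n+r]$ has $D_{k+1}>\theta\delta_\ell$. It is thus a first visit or a failure, and there are at most $M_\ell+1$ such rounds.
- Among the rounds of level above $n+r$, only the first can be counted. Every later one has an anchor with $\max_t\|\mu_t^k-\mu_t^j\|_1\le2\delta_{n+r+1}$, and it has $\|h^k\|\le2q\delta_{n+r+1}$. This gives $D_{k+1}\le4q\delta_{n+r+1}=\delta_r\delta_{n+1}\le\delta_{n+1}$.

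Therefore
$$N_{n+1}\le N_n+2+\sum_{\ell=n}^{\min(n+r,\bar n)}(M_\ell+1).$$
Summing this recursion proves the lemma. ∎

### Proof of Lemma 4

Set
$$b=\min(1,\delta),\qquad \tau=\frac{\delta^2}b,\qquad \gamma=\frac{\tau}{128q},\qquad \Lambda=e^{256qb},\qquad Z^2=4\Lambda\delta^2 .$$
In a call at round $k$, apply Lemma 2 to $\mu_t^k-\bar\mu_t$ and $\mu_t^j-\bar\mu_t$, and subtract. This gives a decomposition, known to the coordinator,
$$\mu_t^k-\mu_t^j=z_t+w_t,\qquad \sum z_t^2/\bar\mu_t\le Z^2,\qquad \|w_t\|_1\le\frac{2\delta^2}{\log\Lambda}=\gamma .$$

The learner forgets every call that does not fail. After $i-1$ failures, it treats the current call as number $i$. From now on, superscripts $i$ index the failed calls. We design the learner for $T$ failures, and then choose $T$ so that they cannot all occur.

*Experts.* Let $\Phi$ consist of the continuous functions on $[-2b,2b]$ that vanish at $0$ and have slope $1$ or $-1$ on each cell of the grid $\gamma\mathbb Z$. Since $b/\gamma\le128q$, we have $\log|\Phi|=O(q)$.

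Every $1$-Lipschitz function vanishing at $0$ is within $\gamma$ of a member of $\Phi$. To see this, move outward from $0$ and choose each slope to keep the error at the next grid point in $[-\gamma,\gamma]$. Within a cell the error is monotone.

Fix $t\ge1$. An *expert* consists of $\varphi\in\Phi$ and integers $n_1,\dots,n_T$ with $\sum|n_i|\le Z^2/\gamma^2$. At call $i$ it predicts
$$\frac qH\,\varphi\big([v^i\cdot z_t^i]\big),\qquad v^i=\frac{\gamma}{Z^2}\sum_{l\le i}n_l\frac{z_t^l}{\bar\mu_t},$$
where $[\,\cdot\,]$ denotes truncation to $[-2b,2b]$. Predictions have magnitude at most $E=2qb/H$. There are at most $(2T+1)^{Z^2/\gamma^2}$ integer sequences, and $\tau\ge\delta$ gives $Z^2/\gamma^2\le2^{16}q^2\Lambda$. The logarithm $W$ of the number of experts therefore satisfies
$$W=O\big(q^2\Lambda\log(2T+1)\big).\tag{9}$$

*Each entry has an accurate expert.* Fix $(s,a)$ and let $v^*=L_t(s,a,\cdot)/L_{\max}$. By Assumption 2,
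$$G^i_t(s,a)=\frac qH\varphi^*\big(v^*\cdot(z_t^i+w_t^i)\big).$$
Here $\varphi^*$ is $1$-Lipschitz, vanishes at $0$ and does not depend on $i$. Its argument lies in $[-2b,2b]$.

Start from $v=0$. At call $i$, as long as $|(v^*-v)\cdot z_t^i|>\gamma$, add $\pm(\gamma/Z^2)z_t^i/\bar\mu_t$ to $v$, using the sign of $(v^*-v)\cdot z^i_t$. Each addition decreases $\sum\bar\mu_t(v^*-v)^2$ by at least $2\gamma^2/Z^2-\gamma^2/Z^2$. This quantity starts at no more than $1$, so there are at most $Z^2/\gamma^2$ additions in total.

The signed numbers of additions, together with a $\varphi$ within $\gamma$ of $\varphi^*$, define an expert. Its errors come from $w_t^i$, from $v^*-v^i$ and from $\varphi^*-\varphi$. Its predictions $f^i_t(s,a)$ thus satisfy
$$|G_t^i(s,a)-f_t^i(s,a)|\le\frac{3q\gamma}H\le\frac{\tau}{32H}.\tag{10}$$

*The learner.* Let $\pi$ be the policy produced by the $i$th failed call, and let $J_i=J(P^\pi,\bar P)$. Failure means $J_i>\delta^2/4$. Split $m^\pi_t-\bar m_t=x_t^i+y_t^i$ by Lemma 2.

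For each entry with $t\ge1$ and $\bar m_t(s,a)>0$, put $\xi^i=x^i_t(s,a)/\bar m_t(s,a)$. Give an expert with past predictions $p^1,\dots,p^{i-1}$ the weight
$$\exp\Big(\lambda\sum_{l<i}p^l\xi^l\Big),\qquad \lambda=\frac1{2HE^2\Lambda}.$$
Let $h^i_t(s,a)$ be the weighted mean of the current predictions. Set all other entries of $h^i$ and $f^i$ to zero. Then $h^i\in\Omega_\delta$.

*Counting failures.* Suppose that $T$ failures occur. By Hoeffding's lemma, the logarithm of the total weight at an entry grows at step $i$ by at most $\lambda h^i_t(s,a)\xi^i+\lambda^2E^2(\xi^i)^2/2$. Comparing with the weight of the accurate expert gives
$$\sum_i(f_t^i-h_t^i)(s,a)\,\xi^i\le\frac W\lambda+\frac{\lambda E^2}2\sum_i(\xi^i)^2 .$$
Multiply by $\bar m_t(s,a)$, sum over the entries, and use Lemma 2:
$$\sum_i\langle f^i-h^i,x^i\rangle\le\frac{HW}\lambda+\frac{\lambda E^2H\Lambda}2\sum_iJ_i=8q^2b^2\Lambda W+\frac14\sum_iJ_i .\tag{11}$$

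By (3) and Lemma 1,
$$J_i=\langle G^i-h^i,y^i\rangle+\langle G^i-f^i,x^i\rangle+\langle f^i-h^i,x^i\rangle .$$
The first term is at most $4qbJ_i/\log\Lambda=J_i/64$. By (10), the second is at most $(\tau/32)\min(2,\sqrt{J_i})$. This is at most $J_i/4$, because $\tau=\max(\delta,\delta^2)$ and $J_i>\delta^2/4$.

Summing and using (11), we obtain
$$T\delta^2/4<\sum_iJ_i\le32q^2b^2\Lambda W.$$
By (9), this gives $T\le C_1A\log(2T+1)$, where $A=q^4\Lambda^2$ and $C_1$ is absolute. The inequality is false for $T=\lceil C_2A\log(2A)\rceil$ with a large absolute constant $C_2$. So there are fewer than $T$ failures. This proves the lemma, with $\log A$ in its statement read as $\log(2A)$ when $A<2$. ∎

### Proof of Lemma 5

Take tables $g_1,\dots,g_n$ of norm at most $\delta$, and let $p_i=P_{g_i}/\bar P$. Let $X=p_I(\omega)$, where $I$ is uniform on $\{1,\dots,n\}$ and $\omega\sim\bar P$ is independent of $I$. Then $\mathbb EX=1$. Let $X'$ be an independent copy of $X$.

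Let $c_\omega(u)$ be the fraction of indices with $p_i(\omega)\le u$. Then $c=\mathbb Ec_\omega$ is the distribution function of $X$. By concavity,
$$\frac1{n^2}\sum_{i,l}\|P_{g_i}-P_{g_l}\|_1=2\,\mathbb E\!\int c_\omega(1-c_\omega)\le2\int c(1-c)=\mathbb E|X-X'|.$$
Fix $n=\lceil1+4/\eta\rceil$. Some two distinct indices then have distance at most $(1+\eta/4)\mathbb E|X-X'|$. Since $\psi(\delta)+\eta\delta/2\le2\delta$, it suffices to select $n$ tables for which
$$\mathbb E|X-X'|\le\psi(\delta)+\eta\delta/2.\tag{12}$$

*Graph games.* Among $n_0=n\lceil2/\eta\rceil$ tables, some $n$ have $\log Z_g$ in a common interval of length $\eta\delta$. For these, Lemma 1 gives $X\in[u_0,u_1]$, where $u_1/u_0=e^{2\delta'}$ and $\delta'=\delta+\eta\delta/2$. Since $\int_{u_0}^{u_1}c=u_1-1$, Jensen's inequality and $1+u_0u_1\ge2\sqrt{u_0u_1}$ give
$$\mathbb E|X-X'|\le\frac{2(u_1-1)(1-u_0)}{u_1-u_0}\le\frac{2(\sqrt{u_1}-\sqrt{u_0})^2}{u_1-u_0}=2\tanh\frac{\delta'}2 .$$
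This implies (12).

For a single table, the same calculation holds with $\delta'=\delta$. Since $\|P_g-\bar P\|_1=\mathbb E|X-1|\le\mathbb E|X-X'|$, the last statement of the lemma follows.

*Other games.* Take any $n$ of the tables. By Lemma 1, $\mathbb E[(X-1)\log X]\le\delta^2$. Let $p$ be the quantile function of $X$, which is a positive probability density on $(0,1)$. Then
$$\mathbb E|X-X'|=2\Delta,\qquad \Delta=\int_0^1(2u-1)p(u)\,du .$$
If a variable $U$ is uniform on $[-1,1]$ under a law $\nu$, then $\log\mathbb E_\nu e^{\lambda U}=\log(\sinh\lambda/\lambda)\le\lambda^2/6$. The variational formula for relative entropy therefore gives
$$\mathrm{KL}(\nu'\|\nu)\ge\sup_\lambda\{\lambda\mathbb E_{\nu'}U-\lambda^2/6\}=\tfrac32(\mathbb E_{\nu'}U)^2 .$$

The function $2u-1$ is uniform under $du$ and has mean $\Delta$ under $p\,du$. The function $1-2\int_0^up$ is uniform under $p\,du$ and, by Fubini's theorem, has mean $\Delta$ under $du$. Adding the two resulting bounds yields
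$$3\Delta^2\le\int(p-1)\log p\le\delta^2.$$
Thus $\mathbb E|X-X'|\le2\delta/\sqrt3$, which implies (12). ∎

### Proof of Lemma 6

Say that two calls $i,k$ are *near* if $\|P^{\pi^i}-P^{\pi^k}\|_1\le(\kappa+3\eta)\delta$. By (5), the path law at each call is within $\eta\delta$ of some $P_g$ with $\|g\|\le\delta$. By Lemma 5, any $n_0$ calls include a near pair.

Put $\sigma=\frac q2(\kappa+3\eta)\delta$. For a call $i$, define the compact convex set
$$C_i=\{h\in\Omega_\delta:\ G^i-h\equiv g\text{ for some }g\text{ with }\|g\|\le\sigma\}.$$
The coordinator knows $C_i$ after round $i$, because $G^i\equiv Y^i-Y^j$.

If a finite family of calls is pairwise near, their sets $C_i$ have a common point. Indeed, at each entry with $t\ge1$, the values $G_t^i(s,a)$ span an interval of length at most $2\sigma/H$. The table of midpoints of these intervals lies in every $C_i$.

Define the Euclidean seminorm
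$$|h|^2=H\sum_{t=1}^H\sum_{s,a}\bar m_t(s,a)h_t(s,a)^2 .$$
On $\Omega_\delta$ we have $|h|\le2q\delta$.

*A failed prediction is far from its set.* We claim that there is $\gamma>0$, depending only on $q$ and $\eta$, such that
$$|h'-h^k|\ge\gamma\delta\qquad\text{whenever call }k\text{ fails and }h'\in C_k.\tag{13}$$
Put $g=G^k-h^k$ and $g'=G^k-h'$. By (6) and (5),
$$\sigma+\eta\delta\le\theta\delta<D_{k+1}\le\sigma+\eta^{-1}\|P_g-P_{g'}\|_1 .$$
Pinsker's inequality and Lemma 1 now give
$$\eta^4\delta^2<\langle h'-h^k,m_g-\bar m\rangle-\langle h'-h^k,m_{g'}-\bar m\rangle .$$
Both $J(P_g,\bar P)$ and $J(P_{g'},\bar P)$ are at most $(4q\delta)^2$, and $\|h'-h^k\|\le4q$. Split the marginals in both terms by Lemma 2, and apply the Cauchy–Schwarz inequality to the parts $x$. For any $\Lambda>1$, this gives
$$\eta^4\delta^2<8q\delta\sqrt\Lambda\,|h'-h^k|+\frac{128q^3\delta^2}{\log\Lambda}.$$
Taking $\log\Lambda=256q^3/\eta^4$ proves (13) with $\gamma=\eta^4/(16q\sqrt\Lambda)$.

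*The learner.* Store the failed calls at the nodes of a binary tree, which is initially empty. At call $k$, start from the root. At a node holding a call $i$, move left if $i$ and $k$ are near, and move right otherwise. Stop at the first empty node. Let $I_k$ be the set of stored calls at which the path turned left. Choose
$$h^k\in\arg\min\Big\{|h|:\ h\in\Omega_\delta\cap\bigcap_{i\in I_k}C_i\Big\}.\tag{14}$$
If the call fails, store it at that empty node.

Each stored call on this path made the same turns as $k$ before reaching its own node. Hence the calls in $I_k$ are pairwise near, and the feasible set in (14) is nonempty. Likewise, no two of the calls at which the path turned right are near. There are therefore fewer than $n_0$ right turns.

To count left turns, list $I_k$ in order as $i_1,\dots,i_d$, and put $i_{d+1}=k$. Then $I_{i_l}=\{i_1,\dots,i_{l-1}\}$. So $h^{i_{l+1}}$ is feasible in the problem that defined $h^{i_l}$, and it also belongs to $C_{i_l}$. The optimality condition for a convex quadratic on a convex set, followed by (13), gives
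$$|h^{i_{l+1}}|^2\ge|h^{i_l}|^2+|h^{i_{l+1}}-h^{i_l}|^2\ge|h^{i_l}|^2+\gamma^2\delta^2 .$$
It follows that $d\le4q^2/\gamma^2$.

Every stored call thus has depth less than $n_0+4q^2/\gamma^2$. The number of failures is at most $2^{\,n_0+1+4q^2/\gamma^2}$, which depends only on $q$ and $\eta$. ∎
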